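# Estimating the Local Optima Reachable by the EM Algorithm over Two Gaussians Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm is the standard method for fitting a Gaussian mixture. Because it finds only local optima, it is restarted many times, and one would like to bound the likelihood it can still reach from a given region of configurations. We prove that no algorithm computes the best such bound, even approximately. There is one fixed rational data set on which the following question about ordinary two-component EM is equivalent to the halting problem: does some start in a given ball lead above a given likelihood? Consequently, every pruning rule based on trapping regions is incomplete. Moreover, no computable number of random restarts from the ball suffices to find a better optimum, even when one is reachable. The proof shows that EM, while converging, can check whether the times at which it left several unstable equilibria solve a Diophantine equation.

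## 1. Introduction

Gaussian mixtures are among the most common models for unlabelled data, and their parameters are usually estimated by the EM algorithm (Dempster et al., 1977). No iteration decreases the likelihood, but the final value depends on the start. In practice EM is therefore run from many starts, and the best result is kept.

Most of these runs are wasted. Zhang, Dai and Tung (2008) proposed to enclose the current configuration in a region that EM cannot leave, bound the likelihood in that region, and abandon the run if the bound is below the best known value. Their condition is sufficient for pruning. It leaves open whether some better procedure could always tell that nothing more is to be gained near a given configuration.

In this paper, we prove that no such procedure exists, however long it may run. The result holds for unmodified EM with two components, with weights, means and covariances all updated. The data set is fixed, and only the ball of starts varies. We also show that the number of random restarts needed from such a ball has no computable bound.

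The obstacle is that EM is a monotone method, and the runs we study stay in a bounded set. There is no evident way to make them execute an unending computation. We instead let the start guess a solution of a Diophantine equation and let EM verify it. The guess consists of the times at which several coordinates escape from an unstable equilibrium. Other coordinates decay to zero, and their ratios record these times. Because EM moves in discrete steps, the ratios also reveal whether the times differ by integers. A polynomial in the ratios then decides which optimum is reached.

Section 2 describes the model, states the main theorem and reviews earlier work. Section 3 embeds a simple family of maps into EM, and Section 4 shows how escape times are recorded. Section 5 gives the reduction. Section 6 derives the consequences for restarts and pruning, and Section 7 concludes.

## 2. Model and Related Works

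### 2.1. Gaussian Mixture Model

A data set $D$ is a multiset of $n$ points of $\mathbb Q^d$ that affinely spans $\mathbb R^d$. We write $\mathbb E$ for the average over $D$. A configuration $\Theta=(\pi_j,\mu_j,\Sigma_j)_{j=1,2}$ consists of positive weights with sum one, means, and positive definite covariance matrices. If $N_j$ is the density of $N(\mu_j,\Sigma_j)$, the log likelihood is
$$L(\Theta)=n\,\mathbb E\ln(\pi_1N_1+\pi_2N_2).$$
The ball $B(\Theta,\Delta)$ consists of the configurations whose parameters each differ from those of $\Theta$ by at most $\Delta$.

### 2.2. EM Algorithm

The E-step computes the posteriors
$$\tau_1=\frac{1+\tanh u}2,\qquad \tau_2=\frac{1-\tanh u}2,\qquad u=\frac12\ln\frac{\pi_1N_1}{\pi_2N_2}.$$
Here $u$ is a polynomial of degree at most two. The M-step sets $\pi_j=\mathbb E\tau_j$, $\mu_j=\mathbb E[\tau_jx]/\pi_j$ and $\Sigma_j=\mathbb E[\tau_j(x-\mu_j)(x-\mu_j)^T]/\pi_j$. Equivalently,
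$$\pi_j\int fN_j=\mathbb E[\tau_jf]\quad\text{for every polynomial $f$ of degree at most two.}\tag{1}$$
The likelihood increases whenever the configuration changes. Let $L_\infty(\Theta)\le\infty$ be its limit along the run from $\Theta$.

**Theorem 1.** *Let $\mathcal K$ be a recursively enumerable set of positive integers. There are a data set $D$, a rational $L^*$, and a strict local maximum $\Theta^*$ with $L(\Theta^*)\ge L^*+1$, together with an algorithm that maps each $N$ to a rational configuration $\Theta_N$ and a rational $\Delta_N>0$, such that:*

*(a) If $N\notin\mathcal K$, then $L_\infty(\Theta)\le L^*-1$ for every $\Theta\in B(\Theta_N,\Delta_N)$.*

*(b) If $N\in\mathcal K$, then every neighbourhood of $\Theta_N$ contains a nonempty open set of starts from which EM converges to $\Theta^*$.*

A start with $L_\infty>L^*$, if there is one in a ball, can be found by enumerating rational starts and iteration counts. Taking $\mathcal K$ to be the halting set therefore shows that the existence of such a start is equivalent to the halting problem. Repeating the data points makes the gap as large as desired.

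### 2.3. Pruning Methods and Hardness Results

Bounds on the optimum that a run will reach were introduced for k-means by Zhang et al. (2006) and for Gaussian mixtures by Zhang et al. (2008). The closest negative results concern complexity. The k-means method can take exponentially many iterations (Vattani, 2011), and predicting its outcome is PSPACE-complete (Roughgarden & Wang, 2016). Maximizing the mixture likelihood is NP-hard (Tosh & Dasgupta, 2018). Jin et al. (2016) show that EM can need a number of restarts exponential in the number of components. We know of no earlier undecidability result for EM on Gaussian mixtures.

Noncomputable basins of attraction are known for specially designed smooth and analytic systems (Zhong, 2009; Graça & Zhong, 2015), and noncomputable basin probabilities for replicator dynamics (Hirota, 2026). The analytic examples simulate a Turing machine in an unbounded space, as does the gradient field of Cardona et al. (2023). Korda (2026) and Shevchenko et al. (2026) prove undecidability of stability for polynomial vector fields, the latter from a fixed Diophantine equation.

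We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). For every recursively enumerable $\mathcal K$, it gives an integer polynomial $U$ such that
$$N\in\mathcal K\iff U(N,n_1,\dots,n_k)=0\text{ for some }n_1,\dots,n_k\in\mathbb Z.$$
In Section 5.1 we enforce integrality by multiplying a periodic penalty by a growing polynomial. That idea is due to Richardson (1968).

Table 1 lists the main notation. The letter $C$ denotes constants that may change from line to line, and $x\asymp y$ means $y/C\le x\le Cy$. Constants never depend on $N$, on the start, or on the iteration number $t$.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $L_\infty(\Theta)$ | limiting log likelihood of the run from $\Theta$ |
| $\operatorname{lc}$ | the function $\ln\cosh$ |
| $F,\Phi,V$ | ridge potential, its map and its objective |
| $\chi,\varphi,\psi$ | distortion caused by updating covariances |
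| $T$ | firing time of a stopwatch |
| $R,G,\delta$ | readings of a stopwatch |
| $Q$ | test polynomial |

## 3. Embedding Property

In this section, we show that EM contains a family of simpler maps. A *ridge potential* is a function
$$F(\theta)=\sum_{a\in A}\omega_a\operatorname{lc}(a\cdot\theta),\qquad \theta\in\mathbb R^\ell,$$
with $A\subset\mathbb Q^\ell$ finite and rational weights $\omega_a\ge0$. It is even and analytic, its gradient is bounded, and
$$0\preceq\nabla^2F(\theta)\preceq\nabla^2F(0).\tag{2}$$

For small $\chi\ge0$, let $\varphi(x)=x/(1-\chi x^2)$. This is an increasing bijection from $\{\chi x^2<1\}$ onto $\mathbb R$, and we apply it to vectors coordinatewise. Put $\psi(x)=\int_0^x\varphi^{-1}$ and
$$\Phi(\theta)=\varphi(\nabla F(\theta)),\qquad V(\theta)=F(\theta)-\sum_i\psi(\theta_i).$$
The critical points of $V$ are the fixed points of $\Phi$. For small $\chi$, $V$ tends to $-\infty$ at infinity. We call a fixed point a *sink* if its Jacobian has spectral radius less than one.

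**Theorem 2.** *Fix $A$ and $\Omega\ge1$. There are arbitrarily small rational $\chi>0$ with the following property. Suppose that all weights are at most $\Omega$ and that the vectors of weight at least $1/\Omega$ span $\mathbb R^\ell$. Then there are a data set, constants $L_0$ and $L_1>0$, and configurations $\Theta(\theta)$, affine in $\varphi^{-1}(\theta)$ with rational coefficients, such that:*

*(a) For each sink $\theta^*$ of $\Phi$ there is a strict local maximum $\Theta^*$, with an open basin of attraction under EM, such that $L(\Theta^*)=L_0+L_1V(\theta^*)$. The basin contains $\Theta(\theta)$ whenever $\Phi^t(\theta)\to\theta^*$.*

*(b) If $|\theta|\le3$, $\Delta\le1/C$ and $\Theta\in B(\Theta(\theta),\Delta)$, then some $\hat\theta$ with $|\hat\theta-\theta|\le C\Delta$ satisfies $L_\infty(\Theta)=L_0+L_1\lim_tV(\Phi^t(\hat\theta))$.*

It will matter that $\chi$ is chosen before the weights.

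Let $\beta$ be a positive integer bounding all $|a_i|$ for $a\in A$. We choose a large integer $K$, then a larger and suitably divisible integer $m$, and set $\chi=\beta^2/m^2$. A data point has one coordinate $x_0$ and $2\ell$ blocks $x^{i+},x^{i-}\in\mathbb R^m$.

Let $O(a,x_0)$ be the set of points with the given $x_0$ whose block $i\pm$ has exactly $m(1\pm a_i/\beta)/4$ entries in $\{2,-2\}$ and zeros elsewhere. On this set,
$$a_i(x):=\frac{\beta}{2m}\left(|x^{i+}|^2-|x^{i-}|^2\right)=a_i,\qquad |x^{i+}|^2+|x^{i-}|^2=2m.$$
For each $a\in A$, spread mass $\beta^2\omega_a/(2m)$ uniformly over each of $O(a,0)$ and $O(-a,0)$. These masses total $O(1/m)$. Spread the remaining mass equally over the four *anchor* sets $O(0,\pm K\pm1)$. All masses are rational, so repeating points gives a data set.

Let $\mathcal P$ be the space of polynomials of degree at most two, with the norm of $L^2(N(0,I))$. An M-step followed by an E-step is a smooth map $\mathcal E:\mathcal P\to\mathcal P$ acting on $u$. Let $\iota$ negate $x_0$ and exchange every pair of blocks $i+$ and $i-$. The map $\mathcal E$ commutes with signed permutations inside blocks and with $u\mapsto-u\circ\iota$. These generate a finite group of isometries of $\mathcal P$, whose fixed space is
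$$\mathcal V=\{\alpha x_0+\theta\cdot a(x)\}.$$
Hence $\mathcal E$ preserves $\mathcal V$, and its derivative at a point of $\mathcal V$ preserves $\mathcal V^\perp$.

**Lemma 1.** *On $\mathcal V$, the map $\mathcal E$ is $(\alpha,\theta)\mapsto(\alpha',\Phi(\theta))$, where $\alpha'$ depends only on $\alpha$. The map $\alpha\mapsto\alpha'$ sends $[K/2,2K]$ into its interior with slope at most $1/2$ in absolute value. The configuration produced by the M-step has likelihood $L_0(\alpha)+(n\beta^2/m)V(\Phi(\theta))$, with $L_0(\cdot)$ continuous.*

**Proof:** By symmetry, the new weights are $1/2$, the covariances are diagonal, and the means vanish outside coordinate $0$. In that coordinate the means are $\pm\mu$, where $\mu=\mathbb E[x_0\tanh\alpha x_0]$, and both variances are $\mathbb Ex_0^2-\mu^2$. Thus $\alpha'=\mu/(\mathbb Ex_0^2-\mu^2)$.

For $\alpha\in[K/2,2K]$, taking first $K$ and then $m$ large makes $\mu-K$, $\mathbb Ex_0^2-\mu^2-1$ and $K^2\,d\mu/d\alpha$ as small as we like. This proves the claim about $\alpha'$.

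On block $i\pm$, the first component has variance $1\pm y_i$ and the second has variance $1\mp y_i$, where
$$y_i=\frac1\beta\mathbb E[a_i(x)\tanh u]=\frac\beta m\,\partial_iF(\theta).$$
The two determinants agree, so the new coefficient of $a_i(x)$ is
$$\theta_i'=\frac m\beta\cdot\frac{y_i}{1-y_i^2}=\varphi(\partial_iF(\theta)).$$

The new mixture density is $\sqrt{N_1N_2}\cosh\mathcal E(u)$. Apart from terms depending only on $\alpha$, its average logarithm is
$$\frac{\beta^2}mF(\theta')-\sum_i\left[\frac m2\ln(1-y_i^2)+\frac m{1-y_i^2}\right].$$
The derivative of the bracket with respect to $\theta_i'$ is $\beta y_i=(\beta^2/m)\psi'(\theta_i')$. This gives the likelihood formula. □

**Lemma 2.** *Let $\kappa>0$. If first $K$ and then $m$ are large in terms of $A,\Omega,\kappa$, then at every point of $\mathcal V$ with $\alpha\in[K/2,2K]$, the derivative of $\mathcal E$ has norm at most $\kappa/2$ on $\mathcal V^\perp$.*

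**Proof:** In this proof $C$ is absolute. Write $f\in\mathcal P$ as $c+l\cdot x+x^THx-\operatorname{tr}H$ with $H$ symmetric. Then $\|f\|^2=c^2+|l|^2+2\|H\|_F^2$. Under $N(\mu,\Sigma)$, the mean and variance of $f$ are
$$c+l\cdot\mu+\mu^TH\mu+\operatorname{tr}H(\Sigma-I)\quad\text{and}\quad|\Sigma^{1/2}(l+2H\mu)|^2+2\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2 .$$
The components in Lemma 1 have $|\mu_j|\le K$. Since $y_i=O(1/m)$, they also have $\|\Sigma_j-I\|_F\le1/2$. Bounding $H$, $l$ and $c$ in turn gives
$$\|f\|^2\le CK^4\int f^2N_j.\tag{3}$$

Now let $f\in\mathcal V^\perp$. We bound its mean square on one of the sets $O(a,x_0)$. The traces of $H$ on blocks $i+$ and $i-$ agree. The part of its diagonal that is constant on blocks therefore contributes multiples of $|x^{i+}|^2+|x^{i-}|^2-2m=0$.

The remaining diagonal entries $h_k$ sum to zero in each block. By exchangeability, a block's contribution has mean zero and mean square at most $16\sum h_k^2$, and different blocks are independent. The linear and off-diagonal monomials in the block coordinates are orthogonal because the signs are independent. As $|x_0|\le K+1$, the mean square of $f$ is at most $CK^4\|f\|^2$.

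The form $\langle v,f\rangle_u=\mathbb E[vf\operatorname{sech}^2u]$ is invariant under the group, so $\mathcal V$ and $\mathcal V^\perp$ are orthogonal for it. For $f\in\mathcal V^\perp$ we have just shown
$$\langle f,f\rangle_u\le CK^4\epsilon\|f\|^2,\qquad \epsilon=(\text{mass outside the anchors})+\operatorname{sech}^2\tfrac{K(K-1)}2.$$

Let $g_j\in\mathcal P$ be the derivative of $\ln(\pi_jN_j)$ when $u$ moves in a direction $v\in\mathcal V^\perp$. Differentiating (1) gives $\int fg_jN_j=\pm\langle v,f\rangle_u$. Take $f=g_j$, project it onto $\mathcal V^\perp$ on the right side, and apply Cauchy–Schwarz and (3). This yields $\|g_j\|\le CK^8\epsilon\|v\|$. The derivative of $\mathcal E$ in direction $v$ is $(g_1-g_2)/2$, and $K^8\epsilon$ can be made arbitrarily small. □

**Proof for Theorem 2.** Take a ball that contains $\{|\theta|\le4\}$ and the range of $\Phi$ with a margin of $2$, for all allowed weights and all small $\chi$. By the spanning assumption, $\|D\Phi\|$ and $\|(D\Phi)^{-1}\|$ are bounded on this ball by some $\Lambda\ge1$ depending only on $A$ and $\Omega$. Apply Lemma 2 with $\kappa=1/(4\Lambda)$.

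Let $\alpha^*$ be the fixed point of $\alpha\mapsto\alpha'$ in $[K/2,2K]$. Put $L_0=L_0(\alpha^*)$ and $L_1=n\beta^2/m$. Let $\Theta(\theta)$ have equal weights, means $\pm K$ and variance $1$ in coordinate $0$, and blocks as in Lemma 1 with $y_i=(\beta/m)\varphi^{-1}(\theta_i)$. Its E-step gives $u=Kx_0+\theta\cdot a(x)$.

For (a), the two lemmas show that $(\alpha^*,\theta^*)$ is a sink of $\mathcal E$ on all of $\mathcal P$. Its M-step $\Theta^*$ therefore attracts a neighbourhood, and its basin is open. Since $L$ increases along runs, $\Theta^*$ is a strict local maximum. The other claims follow from Lemma 1.

For (b), write the run as $u_t=\alpha_tx_0+\theta_t\cdot a(x)+v_t$ with $v_t\in\mathcal V^\perp$. Initially $|\alpha_0-K|+|\theta_0-\theta|+\|v_0\|\le C\Delta$. For small $\Delta$, Taylor's formula and induction give
$$\|v_{t+1}\|\le\kappa\|v_t\|,\qquad \alpha_t\to\alpha^*,\qquad|\theta_{t+1}-\Phi(\theta_t)|\le\epsilon_t:=C\Delta\kappa^t.$$

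We finish with the usual nested-set proof of shadowing. Let $B_t$ be the closed ball of radius $4\Lambda\epsilon_t$ about $\theta_t$. By the inverse function theorem, $\Phi(B_t)$ contains the ball of radius $2\epsilon_t$ about $\Phi(\theta_t)$. That ball contains $B_{t+1}$. By compactness, some $\hat\theta$ has $\Phi^t(\hat\theta)\in B_t$ for all $t$, so
$$|\theta_t-\Phi^t(\hat\theta)|+\|v_t\|\le C\Delta\kappa^t.\tag{4}$$
Lemma 1 and continuity give (b). □

## 4. Stopwatch

In this section, we study the recurrences that record an escape time. Section 5 realizes them with a ridge potential. Fix $0\le\chi\le10^{-6}$ and put
$$M(s)=\varphi(100\tanh s),\qquad \rho(s)=800\left(\tfrac1{100}+\tfrac{49}{100}\operatorname{sech}^2s\right)^3 .$$
On $[0,\infty)$, $\rho$ decreases from $100$ to $1/1250$, and $|d\ln\rho/d\ln s|\le C\min(1,s^2)$. For $s>0$,
$$0<\frac{d\ln M}{d\ln s}\le\left(1+0.03\tanh^2s\right)\frac{2s}{\sinh2s}<1.\tag{5}$$
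Thus $M(s)\le100s$. The map $M$ has a unique positive fixed point $s^*$, which is a sink attracting every $s>0$.

Write $x_{t+1}\doteq y_t$ if $x_{t+1}=y_t\exp(\xi)$ with $|\xi|\le4^{-t}$. A *stopwatch* is a sequence with $s_0\ge0$ and $q_0,b_0,c_0,e_0,f_0\in[1/C_0,C_0]$ that satisfies
$$\begin{aligned}s_{t+1}&\doteq M(s_t),&q_{t+1}&\doteq\rho(s_t)q_t,&b_{t+1}&\doteq b_t,\\c_{t+1}&\doteq c_t+q_t,&e_{t+1}&\doteq e_t+c_t^3,&f_{t+1}&\doteq f_t+q_t^3.\end{aligned}$$
Let $\xi_t$ be the errors in the equation for $s$. The *firing time* $T$ is the real number defined by
$$100^{-T}=s_0\exp\sum_t\xi_t,$$
with $T=\infty$ if $s_0=0$. The *readings* are
$$R_t=e_t/c_t^3,\qquad G_t=f_t/c_t^3,\qquad\delta_t=(b_t+q_t)/c_t.$$

The pulse $q_t$ grows until about time $T$ and then dies out. Afterwards $R$ measures the elapsed time, $G$ depends on $T$ modulo one, and $\delta$ certifies the accuracy of both.

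**Theorem 3.** *There are $C^1$ functions $X$ and $g$ with $X(T+1)=X(T)+1$ and $g(T+1)=g(T)$, and a constant $C$ depending only on $\chi$ and $C_0$, such that every stopwatch with $s_0\le1/C$ satisfies:*

*(a) $R_t\le C(1+t)$ and $G_t,\delta_t\le C$ for all $t$.*

*(b) $\delta_t\ge1/C$ for $t<T$.*

*(c) For $t\ge T$, with $\mathrm{err}_t=2^{-T}+(2/3)^{t-T}$,*
$$|R_t-t+X(T)|+|G_t-g(T)|+\delta_t\le C\,\mathrm{err}_t,\qquad \mathrm{err}_t^{20}\le C\delta_t.$$

We obtain $X$ and $g$ from an error-free pulse. By the linearization theorem of Koenigs (1884) at the repelling fixed point $0$, the limit $\lim_nM^n(x/100^n)$ is an odd analytic function of $x$ with derivative $1$ at $0$. Define
$$S(x)=\lim_nM^n(100^{x-n}),\qquad P(x)=100^x\prod_{i\ge1}\frac{\rho(S(x-i))}{100}.$$
Then $S(x+1)=M(S(x))$ and $P(x+1)=\rho(S(x))P(x)$. By (5), $0<(\ln S)'\le\ln100$. Hence $S$ increases from $0$ to $s^*$, and $S(x)\le100^x$. For $n\in\mathbb Z$, put
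$$w_n=\frac{P(n-T)}{\sum_{i\in\mathbb Z}P(i-T)},\qquad W_n=\sum_{i<n}w_i,$$
$$g(T)=\sum_nw_n^3,\qquad X(T)=\sum_{n\ge0}(1-W_n^3)-\sum_{n<0}W_n^3 .$$

**Lemma 3.** *We have $P(x)\le C100^{-|x|}$, and $X,g$ are $C^1$ with the stated shift properties. There is an integer $r$, independent of $\chi$, such that for some rational $\gamma$ the set $g^{-1}(\gamma)$ is a nonempty union of at most $r$ cosets of $\mathbb Z$ and*
$$\operatorname{dist}(T,g^{-1}(\gamma))\le C_\chi|g(T)-\gamma|.$$

**Proof:** The bound $S(x)\le100^x$ gives $P(x)\asymp100^x$ for $x\le0$. Since $S$ is nondecreasing in $\chi$, we have $\rho(S(x))\le1/100$ beyond a point independent of $\chi$. Thus $P(x)\le C100^{-|x|}$. Termwise differentiation gives $|(\ln P)'(x)|\le C(1+|x|)$. These bounds are uniform in $\chi$. Hence $X$ and $g$ are $C^1$, with $|g'|\le C$ uniformly in $\chi$. Shifting the index $n$ gives the shift properties.

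If $S(-T)=0.1$, then $w_{n+1}/w_n\ge90$ for $n\le0$ and $w_{n+1}/w_n\le1/90$ for $n\ge1$. So $g(T)\ge(89/91)^3>3/4$. If instead $\rho(S(-T))=1$, then $w_0=w_1$ are the largest weights, and $g(T)\le1/4$. Thus $g$ takes every value in $(1/4,3/4)$.

The critical values of $g$ form a compact null set, and the area formula gives
$$\int\#\{T\in[0,1):g(T)=\gamma\}\,d\gamma=\int_0^1|g'|\le C.$$
Some regular value in $(1/4,3/4)$ therefore has at most $r=\lceil2C\rceil$ preimages modulo one. This count is locally constant on regular values, so we may take $\gamma$ rational. Regularity and periodicity give the distance bound. □

**Lemma 4.** *For $0\le t\le T$ we have $q_t\asymp100^t$. If $T<\infty$, put $\beta_n=2^{-T-|n-T|}$. Then some $q_*\asymp100^T$ satisfies, for all $n\ge0$,*
$$q_n/q_*=P(n-T)+O(\beta_n),\qquad q_n\le Cq_*50^{-|n-T|}.$$

**Proof:** We have $s_t\le C100^{t-T}$ and $\ln(\rho(s)/100)=O(s^2)$, which gives the first claim.

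For $n\le T/2$, both $\ln s_n$ and $\ln S(n-T)$ equal $(n-T)\ln100+O(4^{-n}+100^{2(n-T)})$. After that time, (5) shows that their difference grows by at most $\sum_{i\ge\lfloor T/2\rfloor}4^{-i}$. Hence for all $n\ge0$,
$$\ln s_n-\ln S(n-T)=O(4^{-n}+2^{-T}).$$

Put $q_*=q_{\lfloor T\rfloor}/P(\lfloor T\rfloor-T)$. Since $\ln\rho$ is Lipschitz in $\ln s$, summing between $n$ and $\lfloor T\rfloor$ gives
$$x_n:=\ln\frac{q_n}{q_*P(n-T)}=O\left(4^{-n}+(1+|n-T|)2^{-T}\right).$$
As $s_0$ is small, $T$ is large. Thus $\exp|x_n|\le C2^{|n-T|}$ and $|x_n|\le C2^{-T}4^{|n-T|}$. Both claims follow from $P(x)\le C100^{-|x|}$. □

**Proof for Theorem 3.** The errors are summable, so $b_t\asymp1$ and
$$c_t\asymp1+\sum_{n<t}q_n,\qquad e_t\asymp1+\sum_{n<t}c_n^3,\qquad f_t\asymp1+\sum_{n<t}q_n^3.$$
Together with $q_{t+1}\le Cq_t$, this gives (a). For $t<T$, Lemma 4 gives $q_t\asymp c_t$, which is (b).

For (c), Lemma 4 gives $c_n\le Cq_*\min(1,50^{n-T})$. Hence
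$$c_{n+1}-c_n=q_n+O(4^{-n}c_{n+1})=q_*\left(P(n-T)+O(\beta_n)\right).$$
If we set $c_n=0$ for $n<0$, the outer equality holds for all $n\in\mathbb Z$. Thus $c_n$ has a limit $c_\infty=q_*(\sum_iP(i-T)+O(2^{-T}))\asymp q_*$. Summing from the left for $n\le T$ and from the right for $n>T$, we get
$$c_n/c_\infty=W_n+O(\beta_n).$$
Also $q_n/c_\infty=w_n+O(\beta_n)$.

Next, $e_n,f_n\le Cq_*^33^{n-T}$. Their initial values and all their additive errors therefore total $O(q_*^32^{-T})$. With sums over all integers below $t$,
$$e_t/c_\infty^3=\sum_{n<t}W_n^3+O(2^{-T}),\qquad f_t/c_\infty^3=\sum_{n<t}w_n^3+O(2^{-T}).$$
For $t\ge T$, these sums are within $O(2^{-(t-T)})$ of $t-X(T)$ and $g(T)$. Moreover, $t-X(T)=O(1+t-T)$, $c_t\asymp c_\infty$, and $c_t/c_\infty=1+O(2^{-(t-T)})$. Dividing by $c_t^3/c_\infty^3$ proves the estimates for $R_t$ and $G_t$.

Finally, $\delta_t\asymp100^{-T}+q_t/q_*$, and
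$$1250^{-(t-T)}/C\le q_t/q_*\le C50^{-(t-T)}.$$
Since $(2/3)^{20}<1/1250$, both estimates for $\delta_t$ follow. □

## 5. Algorithm

We now build the reduction from three parts: a test on the readings, a way to evaluate it, and a detector for its sign. Fix the polynomial $U$ of Section 2.3. We use $J=(k+2)r$ stopwatches, indexed by $j=(i,l)$ with $i\in\{*,0,\dots,k\}$ and $1\le l\le r$.

### 5.1. The Test

**Lemma 5.** *For each $\chi\le10^{-6}$ and $C_0$, there is a rational polynomial $Q$ in the readings of the $J$ stopwatches and one more variable $\nu$, with degree at most a number $D_1$ depending only on $U$, such that the following holds. Let $Q_t$ be its value at time $t$, where $|\nu_t-N|\le1/10$ and the stopwatches are as in Theorem 3.*

*(a) If $Q_t<1/2$ for some $t$, then all $T_j$ are finite and $U(N,\cdot)$ has an integer zero of norm at most $C2^{\min_jT_j}$.*

*(b) If $N\in\mathcal K$, there are $T_j^\circ\in\mathbb R$ such that, for every large integer $t_0$, the conditions $|T_j-T_j^\circ-t_0|<2^{-t_0}$ imply $Q_t\le3/10$ for all $t\ge2t_0$.*

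**Proof:** The set $\Xi=-X(g^{-1}(\gamma))$ is a union of cosets $\xi_1+\mathbb Z,\dots,\xi_r+\mathbb Z$, with repetition allowed. The translations preserving it form a group $\sigma\mathbb Z$, where $1/\sigma$ is a positive integer.

Choose an integer $\Gamma_1$ such that $2/\Gamma_1$ is below the least positive element of $\Xi-\Xi+\Xi-\Xi$. Choose rationals $d_l$ with $\Gamma_1^2\sum_{i,l}(\xi_l-\xi_1-d_l)^2\le1/20$. For $x\in\mathbb R^J$, put $n_i=(x_{i,1}-x_{*,1})/\sigma$ and
$$H(x,\nu)=\Gamma_1^2\sum_{i,l}(x_{i,l}-x_{i,1}-d_l)^2+U(n_0,\dots,n_k)^2+16(n_0-\nu)^2 .$$

Let $|\nu-N|\le1/10$, and suppose that $x\in\Xi^J$ and $H<1$. The choice of $\Gamma_1$ forces $x_{i,l}-x_{i,1}=\xi_l-\xi_1$. Translation by $x_{i,1}-\xi_1$ then maps the finite set $\Xi/\mathbb Z$ into itself, so $x_{i,1}-\xi_1\in\sigma\mathbb Z$. Hence all $n_i$ are integers, $n_0=N$, and $U=0$.

Conversely, take an integer zero of $U$ with $n_0=N$, and put $n_*=0$. Then $x_{i,l}=\xi_l+\sigma n_i$ is a point of $\Xi^J$ with $H\le1/4$.

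Let $D_0=\max(2,2\deg U)$ and $Y=1+\nu^2+\sum_j(R_j-R_{*,1})^2$. Since $H$ depends on $x$ only through differences,
$$|H(x,\nu)-H(R,\nu)|\le CY^{D_0}|x-R|\quad\text{when }|x-R|\le1.$$
For a large integer $\Gamma$, define
$$Q=H(R,\nu)+\sum_j\left[(\Gamma Y^{D_0})^2(G_j-\gamma)^2+(\Gamma Y^{D_0})^{20}\delta_j\right].$$
Its degree is at most $D_1=40D_0+1$.

Suppose $Q_t<1/2$. Then $|G_j-\gamma|$ and $\delta_j^{1/20}$ are below $1/(\Gamma Y^{D_0})$. For large $\Gamma$, Theorem 3 gives $t\ge T_j$ and $\mathrm{err}_t\le C/(\Gamma Y^{D_0})$ for every stopwatch. By Lemma 3 and the Lipschitz continuity of $X$, each $R_j$ lies within $C/(\Gamma Y^{D_0})$ of $t+\Xi=\Xi$. For large $\Gamma$, the nearest point $x\in\Xi^J$ has $H(x,\nu)<1$. It yields a zero of norm at most $CY\le C2^{T_j}$, proving (a).

For (b), take $x\in\Xi^J$ with $H\le1/4$, and choose $T_j^\circ\in g^{-1}(\gamma)$ with $-X(T_j^\circ)=x_j$. As $t_0\to\infty$, Theorem 3 gives, uniformly in $t\ge2t_0$,
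$$R_j=t-t_0+x_j+o(1),\qquad G_j=\gamma+o(1),\qquad\delta_j=o(1).$$
The common shift $t-t_0$ cancels in both $H$ and $Y$, so $Q_t\le1/4+o(1)$. □

### 5.2. Links

The next lemma feeds a monomial into a coordinate.

**Lemma 6.** *Let $p^{\mathbf k}=\prod_jp_j^{k_j}$ have odd degree and all $k_j\ge2$. For either choice of sign, there is a ridge potential $F_{\rm link}(y,p)$ with diagonal Hessian at $0$ such that*
$$\partial_{p_j}F_{\rm link}=0\text{ where }p_j=0,\qquad\partial_yF_{\rm link}(0,p)=\pm p^{\mathbf k}\left(1+O(|p|^2)\right).$$

**Proof:** For $0\le n_j\le k_j$, let $c_{\mathbf n}=\prod_j(-1)^{k_j-n_j}\binom{k_j}{n_j}$ and
$$F_1=\sum_{\mathbf n}c_{\mathbf n}\left[\operatorname{lc}(y+\mathbf n\cdot p)-\operatorname{lc}(y-\mathbf n\cdot p)\right].$$
This function is even and vanishes at $y=0$. A finite difference of order $k_j$ annihilates polynomials of lower degree, so every Taylor monomial of $F_1$ is divisible by $yp^{\mathbf k}$. The coefficient of $yp^{\mathbf k}$ is the integer $2\tanh^{(|\mathbf k|)}(0)$, which is nonzero because $|\mathbf k|$ is odd.

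Divide $\pm F_1$ by this integer. Then add a large integer multiple of $\sum\operatorname{lc}(\pm y\pm n_1p_1\pm n_2p_2\pm\cdots)$, summed over all $\mathbf n$ and all signs. This makes the weights nonnegative. The added function is even in each variable separately, so the required properties hold. □

We call this potential the *link* $\pm p^{\mathbf k}\to y$.

### 5.3. The Detector

The detector has coordinates $h,h',z$ and an input $y$. For an integer $B$ and a rational $\vartheta>0$, put $Z=z/\vartheta$ and
$$\begin{aligned}F_{\rm det}={}&2\operatorname{lc}h+2\operatorname{lc}h'+\vartheta^2\sum_{\pm,\pm}\operatorname{lc}(Z\pm Bh\pm Bh')\\&+\vartheta^3\left[\operatorname{lc}(h-2Z)+2\operatorname{lc}(h+Z)\right]+\vartheta^2\,(\text{link }y^3\to z).\end{aligned}$$
Let $V_{\rm det}=F_{\rm det}|_{y=0}-\psi(h)-\psi(h')-\psi(z)$. We update $(h,h',z)$ by $\varphi\circ\nabla F_{\rm det}$, starting with $h_0\ge3/2$ and $|Z_0|\le5$. The inputs $y_t$ are small and tend to zero.

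**Lemma 7.** *Let $0<\varpi<1$. For large $B$ and then all sufficiently small $\vartheta$ and $\chi$:*

*(a) We have $h_t\ge3/2$ and $z_{t+1}=a_tz_t+a_t'y_t^3$, with $a_t\ge0$ and $a_t'\ge\vartheta^2/2$. If $h_0'=0$, then $a_t\le\varpi^3/2$.*

*(b) The map at $y=0$ has a sink that maximizes $V_{\rm det}$ globally. The detector converges to it if $h_0'>0$ and $y_t,z_t>0$ for all large $t$.*

*(c) For some $\gamma_0>0$, $V_{\rm det}\le\max V_{\rm det}-\gamma_0$ on $\{h\ge0,\ z\le0\}$.*

**Proof:** For fixed $B$, the update in the coordinates $(h,h',Z)$ is within $O(\vartheta+\chi)$, uniformly in $C^1$, of
$$\Big(2\tanh h,\ 2\tanh h',\ \sum_{\pm,\pm}\tanh(Z\pm Bh\pm Bh')\Big).\tag{6}$$
So $h\ge3/2$ and $|Z|\le5$ persist. Since $F_{\rm det}$ is even in $h'$, we also have $h'_{t+1}=(2+O(\vartheta+\chi))\tanh h'_t$.

At $z=0$, only the link contributes to $\partial_zF_{\rm det}$. Convexity in $z$ then gives the recurrence in (a). If $h'=0$, then $\partial_z^2F_{\rm det}\le4\operatorname{sech}^2(3B/2-5)+O(\vartheta)$, which gives the bound on $a_t$.

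Let $h^*\approx1.915$ be the positive fixed point of $2\tanh$. Consider the box
$$|h-h^*|\le\frac1{100B},\qquad|h'-h^*|\le\frac1{100B},\qquad1\le Z\le5.$$
For large $B$, the map (6) sends this box into its interior. Its Jacobian there is triangular with diagonal entries in $[0,0.9]$, so it contracts in a weighted maximum norm. Both properties survive the perturbation. At $y=0$, the box therefore contains a unique fixed point, which is a sink.

If $h_0'>0$, then $h$ and $h'$ eventually stay in their intervals. There, for $y,Z\ge0$, the two terms involving $B(h-h')$ already give
$$Z_{t+1}\ge1.5\min(Z_t,1),\tag{7}$$
and the remaining terms have a nonnegative sum. Under the assumptions of (b), the detector thus enters the box. Since $y_t\to0$, it converges to the sink.

It remains to locate the maximizers. The function $V_{\rm det}$ is even, and is also even in $h'$ alone. Consider any global maximizer with $h,h'\ge0$. It is a fixed point, so $h,h'\le3$ and $|Z|\le5$. On that set, $V_{\rm det}$ is uniformly close to $2\operatorname{lc}h-h^2/2+2\operatorname{lc}h'-h'^2/2$. Hence $h$ and $h'$ lie in their intervals.

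Every term of $V_{\rm det}$ is even in $z$ except the bracket multiplied by $\vartheta^3$. For $h,Z>0$, the value of the bracket at $Z$ exceeds its value at $-Z$ by
$$2\int_{-Z}^{Z}\tanh(h+x)\,dx-\int_{-2Z}^{2Z}\tanh(h+x)\,dx.$$
This is positive because $\tanh(h+x)+\tanh(h-x)$ strictly decreases in $|x|$. So the maximizer has $z\ge0$. The value $z=0$ is excluded because there $\partial_z^2V_{\rm det}\ge2\operatorname{sech}^2(1/50)-1>0$. By (7), the maximizer lies in the box and is the sink. This proves (b). Part (c) follows because $V_{\rm det}$ attains its maximum on the closed set in question, and that set contains no global maximizer. □

### 5.4. The Reduction

The coordinates of $\theta$ are $(s_j,p_j,c_j,e_j,f_j)$ for each stopwatch, together with $b,b',y,h,h',z$. We call $p_j,c_j,e_j,f_j,b,b',y$ the *signals* and write $\zeta$ for their vector. Let $\lambda=1/800$. The potential $F$ is the sum of five parts:

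1. For each $j$, the term $\frac{9951}{100}\operatorname{lc}s_j+\frac{49}{200}[\operatorname{lc}(s_j+p_j)+\operatorname{lc}(s_j-p_j)]$.
2. For each $j$, the links $p_j^3\to c_j$, $c_j^3\to e_j$ and $p_j^9\to f_j$, each multiplied by $\eta$.
3. For each monomial of $(2/5-Q)\Pi$, its link into $y$ with the sign of its coefficient, multiplied by $\eta'$ times the absolute value of that coefficient.
4. The detector potential $F_{\rm det}$.
5. For each signal, a multiple of $\operatorname{lc}$ of that signal. It is chosen so that the corresponding diagonal entry of $\nabla^2F(0)$ is $1/2$ for $p_j$, $\lambda$ for $c_j,b,b'$, $\lambda^3$ for $e_j,f_j$, and $\varpi/4$ for $y$.

In part 3, $\Pi$ is a monomial that clears denominators, and $Q$ is evaluated at
$$R_j=\frac{\lambda^3e_j}{\eta c_j^3},\qquad G_j=\frac{\eta^2f_j}{c_j^3},\qquad\delta_j=\frac{b+\eta p_j^3/\lambda}{c_j},\qquad\nu=\frac b{b'}.\tag{8}$$

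The parameters are rational and are chosen in the following order.

First choose $\eta>0$ so that part 2 contributes at most $\lambda^3/4$ to each diagonal entry of $\nabla^2F(0)$.

Next, for every $\chi$, the monomials of $Q$ are products of at most $D_1$ of the ratios $e_j/c_j^3$, $f_j/c_j^3$, $b/c_j$, $p_j^3/c_j$, $b/b'$. These products form a fixed finite set, and each has even total degree. Choose $\Pi$ of odd degree in the signals other than $y$, so that multiplying any of them by $\Pi$ makes all exponents at least two. Put $\varpi=(\lambda^3/2)^{\deg\Pi}$.

Choose $B$ and $\vartheta$ by Lemma 7, with part 4 contributing at most $\varpi/16$ to the entry of $y$. We will take $\eta'$ so small that part 3 has weights at most one and contributes at most $\varpi/16$ to each entry. All weights in part 5 are then at least $\varpi/8$.

A finite set $A$ and a bound $\Omega$ for Theorem 2 are now fixed. Choose $\chi$ by that theorem, small enough for Section 4 and Lemma 7. Only then choose the coefficients of $Q$ by Lemma 5, with $C_0$ determined by $\eta$ as below. Finally choose $\eta'>0$, and last a sufficiently small $\varepsilon_0>0$.

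**Algorithm 1** Hard Ball (integer $N$)

1. Let $\varepsilon=\varepsilon_0N^{-D_1}$.
2. Form the vector with $s_j=h'=0$, $h=2$, $p_j=\varepsilon$, $c_j=b=\varepsilon^3$, $b'=\varepsilon^3/N$, $e_j=f_j=\varepsilon^9$ and $y=z=-\varepsilon$.
3. Let $\theta_N$ be its image under $\varphi$.
4. Return $\Theta_N=\Theta(\theta_N)$ and $\Delta_N=\varepsilon^{10}$.

Call a start *admissible* if it lies within $\varepsilon^9/4$ of $\theta_N$.

**Lemma 8.** *Along the orbit of $\Phi$ from an admissible start, $\zeta_t\to0$ and $|\nu_t-N|\le1/10$. The other quantities in (8) are the readings of $J$ stopwatches. Where $s_{j,0}>0$, the firing time $T_j$ is continuous in the start and is within $1$ of $-\log_{100}s_{j,0}$. Moreover,*
$$y_{t+1}=a_ty_t+a_t'\left(\tfrac25-Q_t+\epsilon_t\right),\tag{9}$$
*where $0\le a_t\le\varpi/2$, $a_t'\ge\eta'\Pi(\zeta_0)\varpi^t$ and $|\epsilon_t|\le1/20$.*

**Proof:** The gradient $\nabla_\zeta F$ vanishes where $\zeta=0$. By (2), the Hessian in $\zeta$ lies between $0$ and $I/2$. Hence $|\zeta_{t+1}|\le\frac12|\zeta_t|/(1-\chi|\zeta_t|^2)$, and so $|\zeta_t|\le C\varepsilon2^{-t}$.

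The Hessian of a link in parts 2 and 3 differs from its value at $0$ by $O(|\zeta|^2)$. Integrate each partial derivative of $F$ from the hyperplane where its own coordinate vanishes, using Lemma 6. By induction, all signals other than $y$ stay positive. Up to factors $1+O(\varepsilon^24^{-t})$, the updates are
$$s\mapsto M(s),\quad p\mapsto\left(\tfrac1{100}+\tfrac{49}{100}\operatorname{sech}^2s\right)p,\quad b\mapsto\lambda b,\quad b'\mapsto\lambda b',$$
$$c\mapsto\lambda c+\eta p^3,\qquad e\mapsto\lambda^3e+\eta c^3,\qquad f\mapsto\lambda^3f+\eta p^9 .$$
This gives the bound on $\nu_t$. For small $\varepsilon_0$, the rescaled sequence
$$\left(|s_t|,\ \frac{\eta p_t^3}{\lambda^{t+1}\varepsilon^3},\ \frac{b_t}{\lambda^t\varepsilon^3},\ \frac{c_t}{\lambda^t\varepsilon^3},\ \frac{\lambda^3e_t}{\eta\lambda^{3t}\varepsilon^9},\ \frac{\eta^2f_t}{\lambda^{3t}\varepsilon^9}\right)$$
is a stopwatch with readings (8), and $C_0$ depends only on $\eta$. The series defining $T_j$ converges uniformly and has absolute sum at most $4/3$. This proves the claims about $T_j$.

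At $y=0$, only part 3 contributes to $\partial_yF$. It gives $\eta'\Pi(2/5-Q+\epsilon_t)$, where by Theorem 3(a),
$$|\epsilon_t|\le C(N+t)^{D_1}\varepsilon^24^{-t}\le1/20.$$
Finally, $0\le\partial_y^2F\le\varpi/4$ and $\Pi(\zeta_t)\ge\Pi(\zeta_0)\varpi^t$, while $\varphi$ multiplies by a factor in $[1,2]$. This gives (9). □

**Proof for Theorem 1.** Where $\zeta=0$,
$$V=V_{\rm det}+\sum_j\left[100\operatorname{lc}s_j-\psi(s_j)\right].$$
Let $\theta^*$ have $\zeta=0$, all $s_j=s^*$, and the detector at its sink. It maximizes $V$ on $\{\zeta=0\}$. Its Jacobian is block diagonal with stable blocks, so it is a sink of $\Phi$.

Let $D$ and $\Theta^*$ come from Theorem 2. Repeating all data points leaves EM unchanged, so we may assume $L_1\gamma_0>2$. Choose a rational $L^*$ between $L(\Theta^*)-L_1\gamma_0+1$ and $L(\Theta^*)-1$.

*Part (a).* Let $\Theta\in B(\Theta_N,\Delta_N)$. The start $\hat\theta$ given by Theorem 2(b) is admissible. Suppose that $Q_t\ge1/2$ along its whole orbit, which Lemma 5 guarantees when $N\notin\mathcal K$. Then (9) keeps $y_t<0$, and Lemma 7(a) keeps $z_t<0$ and $h_t\ge3/2$. Since $\zeta_t\to0$, Lemma 7(c) gives $\lim_tV(\Phi^t(\hat\theta))\le V(\theta^*)-\gamma_0$. Hence $L_\infty(\Theta)\le L^*-1$.

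*Part (b).* Let $N\in\mathcal K$, and take $T^\circ$ and a large $t_0$ from Lemma 5(b). Change $\theta_N$ only by setting $s_{j,0}=100^{-x_j}$. By Lemma 8, the map
$$x\mapsto T^\circ+t_0\mathbf 1-(T(x)-x)$$
is continuous and sends the cube of radius one about $T^\circ+t_0\mathbf 1$ into itself. Brouwer's theorem gives a start with $T=T^\circ+t_0\mathbf 1$. For this start and all sufficiently near it, $Q_t\le3/10$ for every $t\ge2t_0$.

A sequence with $x_{t+1}\ge a_tx_t+c$, where $0\le a_t\le1/2$ and $c>0$, is eventually at least $c/2$. By (9), this applies to $y_t/\varpi^t$. Since $h_0'=0$, Lemma 7(a) shows that it then applies to $z_t/\varpi^{3t}$. So $y$ and $z$ are both positive at some time $t_1\ge2t_0$.

Now make $h_0'$ slightly positive. By continuity, $y$ and $z$ are still positive at time $t_1$. They remain positive by (9) and Lemma 7(a), so the detector converges to its sink. Each $s_j$ converges to $s^*$, by (5) and the summability of the errors. Thus the orbit converges to $\theta^*$.

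Letting $t_0\to\infty$ and $h_0'\to0$ gives such starts arbitrarily close to $\theta_N$. By Theorem 2(a), the open basin of $\Theta^*$ meets every neighbourhood of $\Theta_N$. □

## 6. Consequences

In this section, $\mathcal K$ is the halting set. Theorem 1 already shows that no algorithm computes $\sup\{L_\infty(\Theta'):\Theta'\in B(\Theta,\Delta)\}$ with error less than one, even when it may answer $\infty$ for an infinite supremum.

### 6.1. Results on Pruning

A *region rule* is an algorithm that may inspect any iterates of a run to any precision and may eventually prune it. It is allowed to prune only if $L_\infty\le L^*$ on some neighbourhood of some iterate. A compact trapping region whose boundary has strictly lower likelihood than the current iterate, and on which $L\le L^*$, is a certificate of this kind.

**Corollary 1.** *For every region rule, there are infinitely many $N$ for which it never prunes the run from $\Theta_N$, although every run from $B(\Theta_N,\Delta_N)$ has $L_\infty\le L^*-1$.*

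**Proof:** A neighbourhood of an iterate pulls back to a neighbourhood of the start. By Theorem 1(b), the pruned values of $N$ therefore lie outside $\mathcal K$. They form a recursively enumerable set. The complement of $\mathcal K$ is not recursively enumerable, so infinitely many of its elements are missed. □

### 6.2. Results on Random Restarts

Call a start *successful* if $L_\infty>L^*$. For $N\in\mathcal K$, a uniformly random start in $B(\Theta_N,\Delta_N)$ succeeds with positive probability.

**Corollary 2.** *There is no computable function $f$ such that, for every $N\in\mathcal K$, $f(N)$ independent uniform starts in $B(\Theta_N,\Delta_N)$ include a successful one with probability at least $1/2$.*

**Proof:** Write $\Delta=\Delta_N$, and let $H_N$ be one plus the least norm of an integer zero of $U(N,\cdot)$. It suffices to derive a computable bound on $H_N$, since this would decide $\mathcal K$. We may assume $\Delta H_N\ge1$. Let $t_N$ be the largest integer with $(100/\kappa)^{t_N}\le\Delta H_N$.

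Fix one of the coordinates $s_j$ and call it $s$. For a successful start, the proof of Theorem 1(a) shows that the orbit of $\hat\theta$ has $Q_t<1/2$ at some time. By Lemma 5(a), its coordinate $s$ is at most $C100^t/H_N$ in absolute value at every time $t$. By (4), the run $u_t$ satisfies
$$|s_t|+\|v_t\|\le C\Delta\kappa^t\qquad(t\le t_N).$$

Take two successful starts whose polynomials $u_0$ differ only in $s$. Let $d_t$ be the difference of their coordinates $s_t$. Near $\mathcal V$, the map $\mathcal E$ is $2\Lambda$-Lipschitz in the norm $|\alpha|+|\theta|+\|v\|$. Where $s=0$ and $v=0$, the new value of $s$ has derivative at least $99$ in $s$ and derivative zero in the other coordinates. Hence, for $t<t_N$,
$$|d_{t+1}|\ge99|d_t|-C\Delta(2\Lambda\kappa)^t|d_0|\ge99|d_t|-|d_0|.$$
It follows that $|d_0|\le C50^{-t_N}$. By Fubini's theorem, the successful $u_0$ have volume at most $C50^{-t_N}$.

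The map $\Theta\mapsto u$ is a submersion, as one sees by varying $\pi_1,\mu_1,\Sigma_1$. All our balls lie in one compact set of configurations. The success probability is therefore at most $C\Delta^{-C}50^{-t_N}$. If it were at least $1/(2f(N))$, then $t_N$, and hence $H_N$, would have a computable bound. □

### 6.3. Results on the Symmetric Model

For the model $\frac12N(\mu,I)+\frac12N(-\mu,I)$, the EM update is $\mu\mapsto\mathbb E[x\tanh(\mu\cdot x)]$. With infinitely many samples from the model, it finds the true parameters from almost every start (Xu et al., 2016; Daskalakis et al., 2017). On arbitrary data, it is already undecidable.

**Corollary 3.** *Theorem 1 also holds for this update, with balls of means, and with $\Theta^*$ a global maximum of the likelihood.*

**Proof:** Carry out Section 5 with $\chi=0$. For a large integer $K$, put mass $\omega_a/K^2$ at $Ka$ and the remaining mass at the origin. In the variable $\theta=K\mu$, the update is exactly $\Phi=\nabla F$, and $L=\text{const}+nV(\theta)/K^2$. The proof of Theorem 1 therefore applies, with centre $\theta_N/K$ and radius $\Delta_N/K$. Moreover, $V$ is concave in $\zeta$ and has zero $\zeta$-gradient at $\zeta=0$. Hence $\theta^*$ maximizes $V$ globally. □

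## 7. Conclusion

We have shown that, on one fixed data set and with two Gaussian components, it is undecidable whether EM can reach a better optimum from a given ball of starts. Region-based pruning must therefore remain incomplete, and local random restarts admit no computable budget.

These are worst-case results. The data set is very large, we have not computed it explicitly, and successful starts can be extremely rare. The theorem concerns neighbourhoods of a configuration, and it leaves open whether the limiting likelihood of a single run from an exact rational start is computable.
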